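# COMBINING ESTIMATES OF CONDITIONAL TREATMENT EFFECTS UNDER UNKNOWN ADAPTIVE ASSIGNMENT AND WEAK OVERLAP

Claude

*Autonomous unpublished manuscript*

Risk bounds for combining estimates of a conditional treatment effect usually require that treatment decisions ignore earlier outcomes and that the treatment groups overlap well. This article proposes a combining method that allows an unknown, history-dependent assignment rule and adapts to the amount of overlap. For bounded regression functions and candidates, and conditionally centered errors with bounded variance, we prove an oracle inequality with leading constant one. If the propensities stay away from zero and one and the regression functions are $\beta$-Hölder on $[0,1]^p$, the remainder for $J\ge2$ candidates is of order $(\log J)/n+n^{-2\beta/p}$, with an extra logarithmic factor at $\beta=p/2$. For i.i.d. covariates with an unrestricted distribution, we also determine the minimax remainder up to logarithms. This result covers every bounded, separable, convex and symmetric regression class of dimension at least two, and every bound on the frequency of propensities outside $[1/3,2/3]$.

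## 1. INTRODUCTION

Decisions about whom to treat depend on how a treatment's effect varies with covariates. Many estimators of this conditional effect are available, and which is most accurate depends on unknown features of the data. Gao and Han (2020), Kennedy et al. (2024), and Liu and Neykov (2026) study the attainable rates under smoothness conditions. An analyst holding several estimates would like to combine them and do about as well as the best one.

Rolling, Yang, and Velez (2019) introduced a method for this purpose, called TEEM, which scores candidates against differences within matched treatment-control pairs. Their main result (Theorem 1 of their supplement) is an oracle inequality for squared error loss. It assumes smoothness, a known error density, and errors independent of all assignments. Its remainder includes a matching error that deteriorates with the dimension $p$, and it guarantees nearly the best candidate rate when $p=1$.

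Two later results are closest to ours. Lan and Syrgkanis (2024) obtain leading constant one by Q-aggregation of a doubly robust loss. Their remainder is $(\log J)/n$ plus a squared product of propensity and regression errors. If the propensity cannot be estimated, this leaves the regression error, whose minimax order is $n^{-2\beta/(2\beta+p)}$ for $\beta$-Hölder functions. Kim (2026) avoids propensity estimation when the regression functions lie in a reproducing kernel Hilbert space. His selector has a nearly parametric remainder under an operator overlap condition, with an unspecified leading constant. Both results concern i.i.d. observations.

In practice, physicians and program administrators react to the outcomes they have seen. Such feedback biases even exact matches. Suppose two units have identical covariates and independent $N(0,1)$ responses under either treatment. The first is treated, and the second becomes a control with probability $3/4$ if the first response is negative and $1/4$ otherwise. Given that a pair is formed, its expected difference is $-1/\sqrt{2\pi}$, although the effect is zero. Weighting methods for adaptive data typically need the assignment probabilities to be recorded (Bibaut et al., 2021; Hadad et al., 2021) or estimable (Kato, McAlinn, and Yasui, 2021).

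This raises two questions. Can estimates be combined when nothing is known about the assignment rule? What is the smallest possible price for doing so?

Theorem 1 answers the first question with an oracle inequality whose leading constant is one. Beyond boundedness, it assumes only conditionally centered errors with bounded variance. For Hölder regression functions and strong overlap, it replaces $n^{-2\beta/(2\beta+p)}$ by $n^{-\min(2\beta/p,1)}$, up to a logarithm at $\beta=p/2$. Neither the smoothness nor the overlap needs to be known. Theorem 2 answers the second question up to logarithms, for i.i.d. covariates with arbitrary distribution and general convex symmetric regression classes. In that setting, feedback costs at most a logarithmic factor.

The method joins several existing ideas. Balancing a class of regression functions is familiar for average effects (Hirshberg and Wager, 2021), and Deshpande et al. (2018) use sequentially constructed weights in adaptive linear models. We obtain balance by the defensive forecasting device of Vovk, Takemura, and Shafer (2005), applied to self-normalized processes (de la Peña, Klass, and Lai, 2004; Bercu and Touati, 2008). The combining weights follow the progressive mixing of Yang (2001) and the second-order updates of Gaillard, Stoltz, and van Erven (2014) and Wintenberger (2017). Catoni's (2012) quadratic handles heavy tails. Our contribution is a single sequence of working propensities that balances every comparison between candidates at every level of overlap, accurately enough that the balancing error enters the risk squared.

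Section 2 gives the framework. Section 3 presents the algorithm and its risk bound, and Section 4 studies optimality. Section 5 concludes. All proofs are in the supplement that follows the references.

## 2. FRAMEWORK

Unit $i$ has covariate $U_i$ in a measurable space $\mathcal U$, treatment $T_i\in\{t,c\}$, and response $Y_i$. Let $\mathcal H_0\subset\mathcal H_1\subset\cdots$ be $\sigma$-fields such that $(U_i,T_i,Y_i)$ is $\mathcal H_i$-measurable. A training sample may be included in $\mathcal H_0$. Let $\mathcal G_i$ be generated by $\mathcal H_{i-1}$ and $U_i$.

**Condition 1.** $Y_i=f_{T_i}(U_i)+\varepsilon_i$, where $|f_t|,|f_c|\le1$, $E(\varepsilon_i\mid\mathcal G_i,T_i)=0$, and $E(\varepsilon_i^2\mid\mathcal G_i,T_i)\le1$.

The target is $\Delta=f_t-f_c$. As usual, its causal interpretation requires unconfoundedness, here given the history and the current covariate.

**Condition 2.** There are finitely or countably many procedures $j$, with prior weights $\pi_j>0$ summing to one. Before unit $i$ arrives, procedure $j$ supplies an estimate $\widehat\Delta_{i,j}:\mathcal U\to[-2,2]$ determined by $\mathcal H_{i-1}$.

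Other known bounds reduce to these by rescaling. Random functions are taken to be jointly measurable. The candidates need not be smooth, and they may be fitted once or refitted after each observation.

We say that *enrollment is random* if each $U_i$ is independent of $\mathcal H_{i-1}$ and has a common law $P_U$. In that case $\|\cdot\|_2$ is the $L_2(P_U)$ norm. Otherwise the covariates may themselves react to earlier outcomes.

Define
$$e_i=P(T_i=t\mid\mathcal G_i),\qquad o(q)=\min(q,1-q),\qquad N_l=\#\{i\le n:o(e_i)<2^{-l}\}.$$
The counts $N_0=n,N_1,N_2,\ldots$ describe the overlap. We do not restrict the $e_i$, although our bounds are informative only if most assignments retain some randomness. The analyst may supply a guess $\hat e_i:\mathcal U\to[0,1]$ determined by $\mathcal H_{i-1}$, with $\hat e_i\equiv1/2$ as the default. Put $D=\sum_{i\le n}\{e_i-\hat e_i(U_i)\}^2$.

The method also uses countably many *test functions* $\varphi_k:\mathcal U\to[-1,1]$, with weights $\nu_k>0$ summing to at most one. Given $B\ge1$, we measure the complexity of the regression functions at effective sample size $m$ by
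$$\Omega(m)=\sum_{a\in\{t,c\}}\ \inf\left\{m\Big\|f_a-\sum_kc_k\varphi_k\Big\|_\infty^2+\Big(\sum_k|c_k|\sqrt{\log(1/\nu_k)}\Big)^2\right\}.\tag{1}$$
Each infimum is over finite sums with $\sum_k|c_k|\le B$.

## 3. BALANCED EFFECT AGGREGATION BY MIXING (BEAM)

BEAM scores the candidates against inverse-probability-weighted responses. The probabilities it uses need not be close to the true ones. They are chosen to prevent imbalances from accumulating. Units are sorted into overlapping levels by these working propensities, and each level has its own combining weights.

### 3.1. The BEAM Algorithm

Write $q^t=q$, $q^c=1-q$, and $I^a=I(T=a)$. Let $E_q$ denote expectation over $T$ when $P(T=t)=q$. For $l\ge1$, put
$$\eta_l=2^{-l-1},\quad \alpha_l=\frac1{l(l+1)},\quad \chi_l(q)=\big(1-|l+\log_2o(q)|\big)_+,\quad \rho_l(q)=\min\Big\{1,\Big(2-\frac q{4\eta_l}\Big)_+\Big\},$$
with $\chi_l(0)=\chi_l(1)=0$. The $\chi_l$ are continuous and sum to one on $(0,1)$. If $\chi_l(q)>0$, then $\eta_l<o(q)<4\eta_l$.

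**Step 0.** Set $w_{1jl}=\pi_j$. Repeat Steps 1–5 for $i=1,\ldots,n$.

**Step 1.** For each level, form $A_{il}=\sum_jw_{ijl}\widehat\Delta_{i,j}\big/\sum_jw_{ijl}$.

**Step 2.** For trial values $(u,q,T)$ and each $(j,l)$, let
$$g=\chi_l(q)\{\widehat\Delta_{i,j}(u)-A_{il}(u)\},\quad\gamma=1/q^T,\quad\xi^a=1-I^a/q^a,\quad v=g^2(\gamma^2+1/\eta_l)/2.$$
Products containing $g$ are zero when $\chi_l(q)=0$. Define three families of factors $F_i(u,q,T)$, with the following weights.

- **(F1)** $\exp\{\lambda g\varphi_k(u)\xi^a-\lambda^2v\}$, indexed by $(j,l,k,a,\lambda)$. The weight is $\pi_j\alpha_l\nu_k$ times the $N(0,\eta_l^2)$ distribution of $\lambda$.
- **(F2)** $\exp(y-2E_qy)$, where $y$ is one of $\eta_l^2v/10$, $\eta_l|g|\gamma/4$, $\rho_l(q^t)I^t$, and $\rho_l(q^c)I^c$. For each $(j,l)$, each of the four has weight $\pi_j\alpha_l$.
- **(F3)** $\exp\{d(I^t-q)-d^2/8\}$, where $d=\hat e_i(u)-q$. The weight is one.

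The weights define a measure $\Pi$ on the index set, with mass at most 7. Let $F_s$ denote the factor evaluated at the realized values for an earlier unit $s$, and put
$$K_i(u,q,T)=\int F_i(u,q,T)\prod_{s<i}F_s\,d\Pi.$$

**Step 3.** Let $q_i(u)$ be the smallest $q\in[0,1]$ with $K_i(u,q,t)\le K_i(u,q,c)$, or 1 if there is none.

**Step 4.** Set $\widehat\Delta_i(u)=\sum_l\chi_l(q_i(u))A_{il}(u)$. If $q_i(u)\in\{0,1\}$, use $A_{i1}(u)$ instead.

**Step 5.** Observe unit $i$ and evaluate the quantities of Step 2 at $(U_i,q_i(U_i),T_i)$. With $\theta_l=\eta_l/1200$, set
$$x=\theta_lg\{(I^t-I^c)\gamma Y_i-A_{il}(U_i)\},\qquad w_{i+1,jl}=w_{ijl}\,(1+x+x^2/2-10\theta_l^2v).$$

**Step 6.** The final estimator is $\overline\Delta=n^{-1}\sum_{i\le n}\widehat\Delta_i$.

The weights remain positive, so $\widehat\Delta_i(u)$ is a convex combination of the candidate values at $u$.

### 3.2. A Risk Bound for BEAM

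**THEOREM 1.** *Assume Conditions 1 and 2. For integers $n\ge1$ and $L\ge0$ and a procedure $j$, put*
$$r_{n,j}=\frac Cn\left\{EN_L+2^L\log\frac{L+2}{\pi_j}+\sum_{l=0}^L2^l\,\Omega(m_l)\right\},\qquad m_l=\min\{2^{-l}EN_l,\ 2^l(1+ED)\}.\tag{2}$$
*There is a constant $C$, depending only on $B$, such that for all $n$, $L$, and $j$,*
$$\frac1n\sum_{i=1}^nE\{\widehat\Delta_i(U_i)-\Delta(U_i)\}^2\le\frac1n\sum_{i=1}^nE\{\widehat\Delta_{i,j}(U_i)-\Delta(U_i)\}^2+r_{n,j}.\tag{3}$$
*If enrollment is random, then also*
$$E\|\overline\Delta-\Delta\|_2^2\le\frac1n\sum_{i=1}^nE\|\widehat\Delta_{i,j}-\Delta\|_2^2+r_{n,j}.\tag{4}$$

For candidates fitted once on a training sample, the first term on the right of (4) is the risk of candidate $j$.

The three terms in (2) pay for units with very poor overlap, for not knowing the best candidate, and for not knowing the assignment rule. The algorithm does not use $L$, so the bound may be minimized over it.

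### 3.3. Smooth Regression Functions

Let $\mathcal U=[0,1]^p$. Call $f$ *$\beta$-Hölder with constant $R$* if its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $R$, and those of that order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$.

For $r\ge0$, partition $\mathcal U$ into $2^{rp}$ dyadic cubes $Q$ with lower corners $u_Q$. For each multi-index $\mathbf k$ and each choice of signs $\sigma_Q$, use the test function
$$\sum_Q\sigma_QI(u\in Q)\{2^r(u-u_Q)\}^{\mathbf k}\quad\text{with weight}\quad2^{-(r+1+|\mathbf k|+p+2^{rp})}.\tag{5}$$
The average over signs in (F1) is a product of hyperbolic cosines, one for each occupied cube, so the sign patterns need not be enumerated.

**COROLLARY 1.** *Assume Conditions 1 and 2, let $f_t$ and $f_c$ be $\beta$-Hölder with constant $R$, and use the tests (5). Then (3), and (4) under random enrollment, hold with the following remainders.*

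*(a) If $o(e_i)\ge\eta>0$ for all $i$, then*
$$r_{n,j}=C\left\{\frac{\log(1/\pi_j)+\log\log(8/\eta)}{\eta n}+(\eta n)^{-2\beta/p}\right\}.$$
*When $\beta=p/2$, the last term is multiplied by $\log^2(2+\eta n)$.*

*(b) If $n^{-1}\sum_iP\{o(e_i)<\eta\}\le A\eta^\kappa$ for all $\eta>0$, where $\kappa>0$, then*
$$r_{n,j}=C\left\{\left(\frac{\log(1/\pi_j)+\log\log(16n)}n\right)^{\kappa/(\kappa+1)}+n^{-2\beta/p}\right\}.$$
*When $2\beta/p=\kappa/(\kappa+1)$, the last term is multiplied by $\log(2n)$.*

*The constant depends on $(\beta,p,R)$, and in (b) also on $(A,\kappa)$.*

One estimator attains all of these bounds without knowing $\beta$, $\eta$, or $\kappa$. No covariate density is required. Under strong overlap, the remainder is parametric in any dimension once $\beta>p/2$.

### 3.4. Using a Propensity Model

Suppose $o(e_i)\ge\eta$ for a fixed $\eta>0$, and take $L=\lceil\log_2(1/\eta)\rceil$. Since $\Omega(am)\le a\Omega(m)$ for $a\ge1$, (2) gives
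$$r_{n,j}\le C_{\eta,B}\{\log(2/\pi_j)+\Omega(1+ED)\}/n.\tag{6}$$
If the assignment rule is known, then $D=0$ and $\Omega(1)\le2$, so no smoothness is needed.

One may also subtract training estimates $\hat f_a$, bounded by one, from the responses, shift the candidates accordingly, and rescale by two. Conditionally on the training sample, the empty sum in (1) then bounds the last term of (6) by a multiple of $n^{-1}(1+ED)\sum_a\|f_a-\hat f_a\|_\infty^2$. This is the $L_2\times L_\infty$ form of the remainder of Lan and Syrgkanis (2024), in expectation and now under feedback.

Balancing can improve on that product. Suppose the regression functions are $\beta$-Hölder with $\beta<p/2$, and $ED/n=O(n^{-2\alpha/(2\alpha+p)})$. Then (6) and (S10) below give a last term of order $n^{-2(\alpha+\beta)/(2\alpha+p)}$. For $\alpha<\beta$, this is smaller than the product $n^{-2\alpha/(2\alpha+p)}n^{-2\beta/(2\beta+p)}$ by a power of $n$.

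## 4. THE PRICE OF COMBINING

Let $\mathcal F$ be a convex, symmetric class of measurable functions bounded by one. We assume it is separable, meaning that a countable subclass is dense in it on every finite subset of $\mathcal U$.

Let $s_k$ be the supremum of those $\delta\ge0$ for which there are $k$ points on which $\mathcal F$ realizes every vector in $\{-\delta,\delta\}^k$. These scales invert the fat-shattering dimension, which Mou, Wainwright, and Bartlett (2022) use in studying average effects with known propensities. We assume $s_2>0$, that is, $\mathcal F$ contains two linearly independent functions.

An *overlap profile* is a nondecreasing function $H:(0,1]\to[0,1]$ with $H(1/3)=1$. Let $\mathcal P$ consist of all processes with random enrollment and arbitrary $P_U$ that satisfy Condition 1, $f_t,f_c\in\mathcal F$, and
$$n^{-1}\sum_{i\le n}P\{o(e_i)<\eta\}\le H(\eta),\qquad0<\eta\le1.$$
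The minimax remainder is
$$\mathcal R_n=\sup_{\Delta_1,\ldots,\Delta_J}\ \inf_{\widehat\Delta}\ \sup_{P\in\mathcal P}\Big\{E\|\widehat\Delta-\Delta\|_2^2-\min_j\|\Delta_j-\Delta\|_2^2\Big\},$$
where the candidates are fixed functions bounded by two and the infimum is over all estimators. Define
$$\Psi_n=\sup_{0<\eta\le1}\ \sup_{k\ge1}\ s_k^2\min\Big\{H(\eta),\frac k{\eta n}\Big\}.\tag{7}$$

**THEOREM 2.** *For every such $\mathcal F$ and $H$, and all $n\ge3$ and $J\ge2$,*
$$\frac{c\,\Psi_n}{\log^{10}n}\le\mathcal R_n\le C\,\Psi_n(\log J+\log^5n),$$
*where $c,C>0$ depend only on $s_2$. The upper bound is attained by a version of BEAM that uses $\mathcal F$ but not $H$. The lower bound already holds for i.i.d. observations with standard normal errors and two candidates belonging to $\mathcal F$.*

Thus $\Psi_n$ is the price of combining, up to logarithms, whether or not assignments react to earlier outcomes.

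Suppose, for example, that $s_k^2\asymp k^{-b}$ with $b>0$. Hölder balls have $b=2\beta/p$. Evaluating (7) gives the following orders.

| Overlap profile | Order of $\Psi_n$ |
|---|---|
| $H(\eta)=I(\eta\ge\eta_0)$, with $1/n\le\eta_0\le1/3$ | $(\eta_0n)^{-\min(b,1)}$ |
| $H(\eta)=\min\{1,(3\eta)^\kappa\}$ | $n^{-\min\{b,\,\kappa/(\kappa+1)\}}$ |

The exponents in Corollary 1 therefore cannot be improved. Theorem 2 also applies without smoothness. The unit ball of a reproducing kernel Hilbert space with kernel bounded by one has $s_k\le k^{-1/2}$, so $\Psi_n\le1/(\eta_0n)$ under the first profile.

## 5. CONCLUSION

Estimates of conditional treatment effects can be combined with leading constant one when the assignment rule is unknown and changes with the data. For convex symmetric regression classes and unrestricted i.i.d. covariates, formula (7) gives the unavoidable remainder up to logarithms.

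Some limits should be noted. The lower bound concerns leading constant one and uses discrete covariate distributions. Smaller remainders may be possible with a larger leading constant or further conditions on the design, such as the operator condition of Kim (2026). The constants in BEAM were chosen for ease of proof, and its numerical performance has not been studied. The version for general $\mathcal F$ uses covering nets and need not be computationally feasible.

## REFERENCES

Alon, N., S. Ben-David, N. Cesa-Bianchi, & D. Haussler (1997) Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM* 44, 615–631.

Bercu, B. & A. Touati (2008) Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* 18, 1848–1869.

Bibaut, A., N. Kallus, M. Dimakopoulou, A. Chambaz, & M. van der Laan (2021) Risk minimization from adaptively collected data. *NeurIPS*.

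Catoni, O. (2012) Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP Probabilités et Statistiques* 48, 1148–1185.

de la Peña, V.H., M.J. Klass, & T.L. Lai (2004) Self-normalized processes. *Annals of Probability* 32, 1902–1933.

Deshpande, Y., L. Mackey, V. Syrgkanis, & M. Taddy (2018) Accurate inference for adaptive linear models. *ICML*.

Gaillard, P., G. Stoltz, & T. van Erven (2014) A second-order bound with excess losses. *COLT*.

Gao, Z. & Y. Han (2020) Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471.

Hadad, V., D.A. Hirshberg, R. Zhan, S. Wager, & S. Athey (2021) Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.

Haussler, D., N. Littlestone, & M.K. Warmuth (1994) Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115, 248–292.

Hirshberg, D.A. & S. Wager (2021) Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

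Kato, M., K. McAlinn, & S. Yasui (2021) The adaptive doubly robust estimator and a paradox concerning logging policy. *NeurIPS*.

Kennedy, E.H., S. Balakrishnan, J.M. Robins, & L. Wasserman (2024) Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52, 793–816.

Kim, S.-J. (2026) Structure-adaptive estimation of heterogeneous treatment effects with kernel methods. arXiv:2602.18958.

Lan, H. & V. Syrgkanis (2024) Causal Q-aggregation for CATE model selection. *AISTATS*. arXiv:2310.16945.

Liu, S. & M. Neykov (2026) Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Mou, W., M.J. Wainwright, & P.L. Bartlett (2022) Off-policy estimation of linear functionals. arXiv:2209.13075.

Robins, J., E. Tchetgen Tchetgen, L. Li, & A. van der Vaart (2009) Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Rolling, C.A., Y. Yang, & D. Velez (2019) Combining estimates of conditional treatment effects. *Econometric Theory* 35, 1089–1110.

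Vovk, V., A. Takemura, & G. Shafer (2005) Defensive forecasting. *AISTATS*.

Wintenberger, O. (2017) Optimal learning with Bernstein online aggregation. *Machine Learning* 106, 119–141.

Wu, Y. & P. Yang (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.

Yang, Y. (2001) Adaptive regression by mixing. *Journal of the American Statistical Association* 96, 574–588.

Zeng, Z., S. Balakrishnan, Y. Han, & E.H. Kennedy (2024) Causal inference with high-dimensional discrete covariates. Preprint.

## SUPPLEMENT: PROOFS

### S1. Proof of Theorem 1

Write $q_i=q_i(U_i)$ and $K_i=K_i(U_i,q_i,T_i)$, and let $K_0\le7$ be the mass of $\Pi$.

**LEMMA 1.** *Under any assignment rule, $EK_n\le7$.*

*Proof.* If $\chi_l(q)>0$ and $\eta=\eta_l$, then
$$|g|\le4,\quad|\xi^a|\le\gamma\le1/\eta,\quad E_q\xi^a=0,\quad E_q(\xi^a)^2\le1/\eta,\quad E_q\gamma=2,\quad E_q\gamma^2\le2/\eta.$$
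Hence $v\le10/\eta^2$ and $E_qv\le3g^2/(2\eta)$, and each $y$ in (F2) lies in $[0,1]$.

Every factor is at most $\exp(1)$ and has $E_q$-mean at most one. For (F1), put $z=\lambda g\varphi_k\xi^a$. The factor is at most $\exp(z-z^2/2-E_qz^2/2)$, and $\exp(z-z^2/2)\le1+z+z^2/2$ for all real $z$. For (F2), use $\exp(y)\le1+2y$. For (F3), use Hoeffding's lemma.

The factors are continuous in $q\in[0,1]$. By dominated convergence, so is $h(q)=K_i(U_i,q,t)-K_i(U_i,q,c)$. Step 3 gives one of three cases: $h(q_i)=0$; $q_i=0$ and $h(0)\le0$; or $q_i=1$ and $h(1)>0$. In each case $(e_i-q_i)h(q_i)\le0$. Therefore
$$E(K_i\mid\mathcal G_i)=E_{q_i}K_i(U_i,q_i,T)+(e_i-q_i)h(q_i)\le K_{i-1}.\qquad\blacksquare$$

Now fix $j$ and a level $l$. Write $\eta=\eta_l$, $\theta=\theta_l$, and $A_i=A_{il}(U_i)$. Attach a subscript $i$ to the realized quantities of Steps 2 and 5, and put
$$S=\sum_ig_i^2,\quad V=\sum_iv_i,\quad b_i=10\theta^2v_i\le\tfrac14,\quad\mu_i=(I_i^t-I_i^c)\gamma_if_{T_i}(U_i).$$
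Since $\gamma_i\ge1$ and $|A_i|\le2$, Condition 1 gives
$$\bar x_i:=E(x_i\mid\mathcal G_i,T_i)=\theta g_i(\mu_i-A_i),\qquad E(x_i^2\mid\mathcal G_i,T_i)\le\theta^2g_i^2\{(\gamma_i+2)^2+\gamma_i^2\}\le2b_i.\tag{S1}$$

Fix decompositions $f_a=\sum_kc_{ak}\varphi_k+\tilde f_a$ as in (1), and put
$$\Gamma=\sum_{a,k}|c_{ak}|\sqrt{\log(1/\nu_k)},\quad\delta=\|\tilde f_t\|_\infty+\|\tilde f_c\|_\infty,\quad z_i=g_i\Big\{\frac{\tilde f_t(U_i)}{q_i}+\frac{\tilde f_c(U_i)}{1-q_i}\Big\}.$$
Then $\delta\le2(1+B)$ and $|z_i|\le\delta|g_i|/\eta$. Let $\tau=\eta^2/(2\delta^2)$, or $\tau=1$ if $\delta=0$.

The following six positive variables, where $a\in\{t,c\}$, each have expectation at most one:
$$W_1=\sum_{j'}w_{n+1,j'l},\qquad W_2=\prod_i(1-x_i+x_i^2/2)\exp(\bar x_i-b_i),\qquad W_3^a=\exp\sum_i\rho_l(q_i^a)(e_i^a/2-I_i^a),$$
$$W_4=\exp\sum_i\{d_i(e_i-I_i^t)-d_i^2/8\},\qquad W_5=\exp\sum_i\{\tau z_i(e_i-I_i^t)-\tau^2z_i^2/8\}.$$
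For $W_1$, the terms linear in $x$ cancel across $j'$ by Step 1, and (S1) controls the quadratic terms. For $W_2$, use (S1) and $1+z\le\exp(z)$. For $W_3^a$, use $\exp(-y)\le1-y/2$ on $[0,1]$. For $W_4$ and $W_5$, use Hoeffding's lemma given $\mathcal G_i$.

Define
$$X=\log(3+K_n+W_1+W_2+W_3^t+W_3^c+W_4+W_5),\qquad\Lambda=X+\log\{1/(\pi_j\alpha_l)\}.$$
Then $X\ge1$, and $EX\le\log16$ by Lemma 1 and Jensen's inequality. Inequalities (S2)–(S9) below hold pathwise.

*Sizes and counts.* The first two factors in (F2) give
$$V\le3S/\eta+10\Lambda/\eta^2,\qquad\sum_i|g_i|\gamma_i\le4\sum_i|g_i|+4\Lambda/\eta.\tag{S2}$$
Since $\rho_l(q)q\le8\eta\rho_l(q)$, the other two factors and $W_3^a$ give
$$\sum_i\rho_l(q_i^a)(e_i^a/2-16\eta)\le2\Lambda.$$
The term in parentheses is at least $16\eta$ if $e_i^a\ge64\eta$, and at least $-16\eta$ otherwise. Hence $\sum_i\rho_l(q_i^a)\le2\,\#\{i:e_i^a<64\eta\}+\Lambda/(8\eta)$. Put $l'=(l-5)_+$. Summing over $a$ yields
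$$\widehat N_l:=\#\{i:o(q_i)\le4\eta\}\le4N_{l'}+\Lambda/\eta.\tag{S3}$$

*Decomposition.* The excess loss at level $l$ is
$$R_l=\sum_i\chi_l(q_i)\big[\{A_i-\Delta(U_i)\}^2-\{\widehat\Delta_{i,j}(U_i)-\Delta(U_i)\}^2\big].$$
We have $\chi_l\ge\chi_l^2$ and $\Delta(U_i)-\mu_i=\xi_i^tf_t(U_i)-\xi_i^cf_c(U_i)$. With $M_{ak}=\sum_ig_i\varphi_k(U_i)\xi_i^a$, it follows that
$$R_l\le2\sum_ig_i(\mu_i-A_i)+2\sum_{a,k}|c_{ak}M_{ak}|+\mathcal E-S,\tag{S4}$$
where
$$\mathcal E=2\sum_ig_i\{\xi_i^t\tilde f_t(U_i)-\xi_i^c\tilde f_c(U_i)\}=2\sum_iz_i(q_i-I_i^t).$$
We bound each of the first three terms in (S4) by $S/4$ plus a remainder.

*The mixing term.* For real $x$ and $0\le b\le1/4$,
$$1+x+x^2/2-b\ge(1+x+x^2/2)(1-2b)\ge\frac{\exp(-4b)}{1-x+x^2/2},$$
because the two quadratics are at least $1/2$ and their product is $1+x^4/4$. Since $W_1\ge w_{n+1,jl}$, we get $W_1W_2\ge\pi_j\exp\sum_i(\bar x_i-5b_i)$. By (S2) and $\theta=\eta/1200$,
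$$2\sum_ig_i(\mu_i-A_i)\le100\theta V+4\Lambda/\theta\le S/4+C\Lambda/\eta.\tag{S5}$$

*The balancing term.* Put $Q=1+2\eta^2V$, so that $Q\le1+6\eta S+20\Lambda$ by (S2). Integrating (F1) over $\lambda$ gives
$$K_n\ge\pi_j\alpha_l\nu_k\,Q^{-1/2}\exp\{\eta^2M_{ak}^2/(2Q)\}.$$
Thus $\eta^2M_{ak}^2\le Q\{2\log(1/\nu_k)+2\Lambda+\log Q\}$ for all $a$ and $k$. Consequently,
$$2\sum_{a,k}|c_{ak}M_{ak}|\le\frac{2\sqrt Q}\eta\big\{\sqrt2\,\Gamma+2B\sqrt{2\Lambda+\log Q}\big\}\le\frac1\eta\Big\{\frac Q{48}+192\Gamma^2+384B^2(2\Lambda+\log Q)\Big\}.$$
As $384B^2\log Q\le Q/48+C$, we conclude that
$$2\sum_{a,k}|c_{ak}M_{ak}|\le S/4+C(\Gamma^2+\Lambda)/\eta.\tag{S6}$$

*The approximation term.* At most $\widehat N_l$ of the $g_i$ are nonzero. By (S2), (S3), and the Cauchy–Schwarz inequality,
$$\mathcal E\le2\delta\sum_i|g_i|\gamma_i\le8\delta\sqrt{\widehat N_lS}+8\delta\Lambda/\eta\le S/4+C(\delta^2N_{l'}+\Lambda/\eta).\tag{S7}$$

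For a second bound, (F3) and $W_4$ give $\sum_id_i(e_i-q_i)\le\sum_id_i^2/4+2X$. Also,
$$d_i(e_i-q_i)=d_i^2+d_i\{e_i-\hat e_i(U_i)\}\ge\tfrac34d_i^2-\{e_i-\hat e_i(U_i)\}^2.$$
Hence $\sum_id_i^2\le2D+4X$ and $\sum_i(q_i-e_i)^2\le6D+8X$. If $\delta>0$, the Cauchy–Schwarz inequality and $W_5$ give
$$2\sum_iz_i(q_i-e_i)\le\frac S8+\frac{8\delta^2}{\eta^2}(6D+8X),\qquad2\sum_iz_i(e_i-I_i^t)\le\frac\tau4\sum_iz_i^2+\frac{2X}\tau\le\frac S8+\frac{4\delta^2X}{\eta^2}.$$
If $\delta=0$, then $\mathcal E=0$. In either case,
$$\mathcal E\le S/4+68\,\delta^2(D+X)/\eta^2.\tag{S8}$$

*Completion.* Combining (S4)–(S8),
$$R_l\le C\big[(\Lambda+\Gamma^2)/\eta+\delta^2\min\{N_{l'},(D+X)/\eta^2\}\big].\tag{S9}$$
Take expectations, use $1/\eta\le64\cdot2^{l'}$, and minimize over the decompositions. This gives
$$ER_l\le C2^{l'}\big[1+\log\{1/(\pi_j\alpha_l)\}+\Omega(m_{l'})\big].$$

Every squared error is at most 16. Any unit with $q_i\in\{0,1\}$, or with $\chi_l(q_i)>0$ for some $l>L+5$, is counted in $\widehat N_{L+5}$. By convexity in Step 4, the total excess loss over procedure $j$ is therefore at most
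$$\sum_{l=1}^{L+5}R_l+16\widehat N_{L+5}.$$
The bound on $ER_l$ and (S3) now prove (3).

Under random enrollment, $U_i$ is independent of the functions $\widehat\Delta_i$ and $\widehat\Delta_{i,j}$. The terms in (3) are then $L_2(P_U)$ risks, and convexity gives (4). ∎

### S2. Proof of Corollary 1

Let $P_rf$ equal, on each cube at resolution $r$, the Taylor polynomial of $f$ of degree $\lceil\beta\rceil-1$ at $u_Q$. Put $P_{-1}f=0$. Then $\|f-P_rf\|_\infty\le C2^{-r\beta}$.

By equivalence of norms on polynomials of fixed degree, the coefficients of $P_rf-P_{r-1}f$ in the basis $\{2^r(u-u_Q)\}^{\mathbf k}$ are bounded by $C2^{-r\beta}$. For each $\mathbf k$, their vector over the cubes is $C2^{-r\beta}$ times a convex combination of sign vectors. Hence $P_rf-P_{r-1}f$ is a combination of tests (5) whose absolute coefficients sum to at most $C2^{-r\beta}$. Each test used has $\log(1/\nu_k)\le C2^{rp}$.

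We may therefore take $B=C\sum_r2^{-r\beta}$, and for any $K\ge0$,
$$\Omega(m)\le Cm2^{-2K\beta}+C\Big(\sum_{r\le K}2^{r(p/2-\beta)}\Big)^2.$$
Put $b=2\beta/p$ and choose $2^{Kp}\asymp1+m$. Then
$$\Omega(m)\le C\begin{cases}(1+m)^{1-b},&b<1,\\ \log^2(2+m),&b=1,\\ 1,&b>1.\end{cases}\tag{S10}$$

For (a), take $L=\lceil\log_2(1/\eta)\rceil$. Then $N_L=0$ and $m_l\le2^{-l}n$. In the three cases of (S10), the sum in (2) is at most a constant times $2^L+n^{1-b}2^{Lb}$, $2^L\log^2(2+\eta n)$, and $2^L$, respectively. This proves (a).

For (b), put $\ell=\log(1/\pi_j)+\log\log(16n)$. The claim is trivial if $\ell>n$. Otherwise choose $2^L\asymp(n/\ell)^{1/(\kappa+1)}$, so the first two terms in the braces of (2) are $O(2^L\ell)$. If $b<1$, the third is at most
$$C2^L+C\sum_{l=0}^L2^l\big(n2^{-l(\kappa+1)}\big)^{1-b}.$$
This geometric sum has first term $n^{1-b}$ and last term $O(2^L\ell)$. Its ratio equals one only when $b=\kappa/(\kappa+1)$, which produces the stated logarithm. If $b\ge1$, apply the same argument with a fixed $b'\in(\kappa/(\kappa+1),1)$, since $\Omega(m)\le C(1+m)^{1-b'}$. ∎

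### S3. Proof of the Upper Bound in Theorem 2

A class *$\delta$-shatters* $u_1,\ldots,u_d$ if there are numbers $y_l$ such that, for every sign vector $\sigma$, some member $f_\sigma$ satisfies $\sigma_l\{f_\sigma(u_l)-y_l\}\ge\delta$ for all $l$. Let $\operatorname{fat}(\delta)$ be the supremum of such $d$. We use two standard facts.

First, if $\mathcal F$ $\delta$-shatters $d$ points, then $s_d\ge\delta$. Indeed, $(f_\sigma-f_{-\sigma})/2$ belongs to $\mathcal F$ and has sign $\sigma_l$ and magnitude at least $\delta$ at $u_l$. The convex hull of these vectors has support function at least $\delta\|\cdot\|_1$, so it contains $[-\delta,\delta]^d$.

Second, the covering bound of Alon et al. (1997) implies the following, with absolute constants $c_0\in(0,1]$ and $C_0$. For $0<\delta\le1/2$, on any set of at most $n+1$ points, a class bounded by one has a sup-norm $\delta$-net of its own members with log cardinality at most $C_0\operatorname{fat}(c_0\delta)\log^2(2n/\delta)$.

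*The estimator.* To estimate $\Delta(u)$, let $\mathcal S$ be the unordered set $\{u,U_1,\ldots,U_n\}$. For $r\ge1$, let $\mathcal N_r$ be a smallest $2^{-r}$-net on $\mathcal S$ drawn from the countable dense subclass, with ties broken by a fixed enumeration. Put $\mathcal N_0=\{0\}$.

As in Dudley's chaining, give each $\psi\in\mathcal N_r$ a parent $\psi'\in\mathcal N_{r-1}$ within distance $2^{1-r}$, again by the fixed enumeration. Use $2^{r-1}(\psi-\psi')$ as a test function on $\mathcal S$, with weight $2^{-r}/|\mathcal N_r|$. Run BEAM with $\pi_j=1/J$ and report $\overline\Delta(u)$.

*Its complexity.* Put $G(m)=\sup_ks_k^2\min(m,k)$. For $0\le m\le n$, let $K$ be the number of $r\ge1$ with $(c_02^{-r})^2m>G(m)$. Then $m4^{-K}\le4G(m)/c_0^2$. Also $K\le C\log n$, because $G(m)\ge s_2^2\min(m,1)$.

For $r\le K$, the first fact gives $\operatorname{fat}(c_02^{-r})\le4^rG(m)/c_0^2$. The second then gives $\log|\mathcal N_r|\le C4^rG(m)\log^2n$. Approximate $f_a$ by a member of $\mathcal N_K$ and telescope along its parents. The coefficients are $2^{1-r}$, $r\le K$. With $B=2$ and sup norms taken over $\mathcal S$, we obtain
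$$\Omega(m)\le C\{1+G(m)\log^4n\}.\tag{S11}$$

*Its risk.* Let $u=U_0$ be an independent draw from $P_U$. Under random enrollment, $(U_0,U_{i+1},\ldots,U_n)$ is independent of $\mathcal H_i$. Conditioning on all the covariates therefore changes neither Condition 1 nor the $e_i$. So (3) applies conditionally, with covariate space $\mathcal S$.

Put $\bar m_l=2^{-l}nH(2^{-l})$. The conditional values $m_l$ have mean at most $\bar m_l$. Since $G(m)\le G(m')(1+m/m')$ for $m'>0$, we have $EG(m_l)\le2G(\bar m_l)$. By (7), $2^lG(\bar m_l)\le n\Psi_n$.

Let $L$ be the smallest nonnegative integer with $\bar m_L\le1$, so $1\le L\le\lceil\log_2n\rceil$. Taking $k=1$ and $\eta=2^{1-L}$ in (7) gives $2^L\le2n\Psi_n/s_2^2$. Also $EN_L\le nH(2^{-L})\le2^L$. Together with (S11), these bounds show that the expected remainder in (3) is at most $C\Psi_n(\log J+\log^5n)$.

Finally, we use exchangeability, as in Haussler, Littlestone, and Warmuth (1994). The function $\widehat\Delta_i$ depends only on the first $i-1$ observations and $\mathcal S$. Interchanging $U_0$ and $U_i$ changes neither, so
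$$E\{\widehat\Delta_i(U_i)-\Delta(U_i)\}^2=E\{\widehat\Delta_i(U_0)-\Delta(U_0)\}^2.$$
Averaging over $i$ and applying convexity completes the proof. ∎

### S4. Proof of the Lower Bound in Theorem 2

We correlate the regression function with the assignment rule, as in Robins et al. (2009). We hide the correlation by moment matching, as in Wu and Yang (2019) and Zeng et al. (2024).

Because $H(1/3)=1$, it suffices to consider $\eta\le1/3$ in (7). Fix such an $\eta$ and a $k$, with $H(\eta)s_k>0$. Let $M\ge2$ be the smallest integer with $n/M!\le\zeta^2/4$, where $\zeta=1/(16M^2)$. Then $M\le C\log n$.

*A moment-matching law.* Let $x_r=r^2/M^2$ for $1\le r\le M$. Let $\mu_r$ be the Lagrange weights satisfying $\sum_r\mu_rP(x_r)=P(0)$ for polynomials of degree below $M$. Then
$$|\mu_r|=\prod_{r'\ne r}\frac{r'^2}{|r'^2-r^2|}=\frac{2(M!)^2}{(M-r)!\,(M+r)!}\le2.$$
Put $Z=\sum_r1/x_r\le2M^2$. Taking $P(x)=\{1-\prod_r(1-x/x_r)\}/x$ shows that $\sum_r\mu_r/x_r=Z$.

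Draw $\lambda=x_r$ with probability $1/(Zx_r)$. Independently draw $b$ uniformly from $\{1/3,2/3\}$. Then draw a sign $\tau$ with conditional mean $\mu_r/2$ if $b=1/3$ and $-\mu_r/4$ if $b=2/3$. We have
$$E\tau=1/8,\qquad E\tau\lambda=1/(8Z)\ge\zeta.\tag{S12}$$
If $P(\lambda,b)$ has degree below $M$ in $\lambda$, and $P(0,b)=P_0$ does not depend on $b$, then
$$E\{\tau\lambda b\,P(\lambda,b)\}=\frac{P_0}{2Z}\Big(\frac12\cdot\frac13-\frac14\cdot\frac23\Big)=0.\tag{S13}$$

*The prior.* Put
$$k'=\max(k-1,1),\quad\delta=\zeta s_{k'+1}/3,\quad\eta'=\min(1,3M^2\eta),\quad p_0=\min\{H(\eta)/k',\,1/(n\eta')\}.$$
Note that $s_{k'+1}\ge s_2s_k$. By convexity and symmetry, there are points $u_0,\ldots,u_{k'}$ such that $\mathcal F$ realizes every pattern of values $\pm\delta$ on $u_1,\ldots,u_{k'}$ while vanishing at $u_0$.

Draw independent copies $(\lambda_l,b_l,\tau_l)$ for $l\le k'$, and an independent fair sign $\omega$. Put $\sigma_l=\omega\tau_l$. Let $f_c=0$, and choose $f_t\in\mathcal F$ with $f_t(u_l)=\delta\sigma_l$ and $f_t(u_0)=0$.

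Given these parameters, generate i.i.d. units as follows.

1. A unit enters slot $l$ with probability $p_0$ for each $l\le k'$, and is otherwise *null*.
2. A unit in slot $l$ is *active* with probability $\eta'$. If it is inactive, then $(U,T)=(u_l,c)$.
3. An active unit has $(U,T)=(u_l,t)$ with probability $\lambda_lb_l$ and $(u_l,c)$ with probability $\lambda_l(1-b_l)$. Otherwise it is null.
4. A null unit has $U=u_0$ and is treated with probability $1/2$.

All errors are independent standard normal variables.

The point $u_l$ has mass $p_0h_l$, where $h_l=1-\eta'+\eta'\lambda_l\le1$. Its propensity is $\eta'\lambda_lb_l/h_l\le2/3$. This equals $b_l$ if $\eta'=1$, and otherwise it is at least $\eta'/(3M^2)=\eta$. Thus $o(e_i)\ge\eta$ always, and $o(e_i)=1/2$ outside a set of mass at most $H(\eta)$. Every process in the prior belongs to $\mathcal P$.

*The candidates.* Take the two candidates $\pm\zeta f^+$, where $f^+\in\mathcal F$ equals $\delta$ at $u_1,\ldots,u_{k'}$ and vanishes at $u_0$. Repeat them if $J>2$. By (S12), $E\tau_lh_l\ge\zeta$. Using the candidate with sign $\omega$,
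$$E\big\{\min_j\|\Delta_j-\Delta\|_2^2-\|\Delta\|_2^2\big\}\le k'p_0\delta^2(\zeta^2Eh_1-2\zeta E\tau_1h_1)\le-k'p_0\delta^2\zeta^2.\tag{S14}$$

*An arbitrary estimator.* Let $\mathcal D$ be the data together with all slot labels and activity indicators. Put $r_l=E(h_l\sigma_l\mid\mathcal D)/E(h_l\mid\mathcal D)\in[-1,1]$. Minimizing a quadratic in $\widehat\Delta(u_l)$ and using $h_l\le1$ gives
$$E\big\{\|\widehat\Delta-\Delta\|_2^2-\|\Delta\|_2^2\big\}\ge-p_0\delta^2\sum_lEr_l^2.\tag{S15}$$

The number of active units in a slot is binomial with mean $np_0\eta'\le1$. The probability that some slot has at least $M$ active units is therefore at most
$$k'(np_0\eta')^M/M!\le n/M!\le\zeta^2/4.$$
Consider the complementary event, which is $\mathcal D$-measurable. Up to factors free of the parameters, the likelihood is a product over slots of
$$(\lambda_lb_l)^{a_l}\{\lambda_l(1-b_l)\}^{a_l'}(1-\lambda_l)^{a_l''}\exp(\delta\sigma_l\widetilde Y_l).$$
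Here $a_l,a_l',a_l''$ count the three kinds of active units, so their sum is below $M$, and $\widetilde Y_l$ is the sum of the treated responses at $u_l$.

Suppose $a_l\ge1$. Integrate the polynomial part over $(\lambda_l,b_l)$ against the joint prior, with or without an extra factor $h_l$. By (S13), the result is the same for $\tau_l=1$ and $\tau_l=-1$. The slot's integrated likelihood is therefore free of $\omega$, and $r_l=\tanh(\delta\widetilde Y_l)$.

If $a_l=0$, the slot's likelihood does not involve $\omega$ at all. Thus, given $\mathcal D$, the sign $\omega$ is fair and independent of $(h_l,\tau_l)$ for each such slot, and $r_l=0$.

Given the parameters and assignments, $\delta\widetilde Y_l$ is $N(\pm z,z)$ with $z=\delta^2a_l$. Since $Ea_l\le1$,
$$E\tanh^2(\delta\widetilde Y_l)\le E\min(1,z+z^2)\le2Ez\le2\delta^2\le\zeta^2/4.$$
Adding the probability of the excluded event gives $Er_l^2\le\zeta^2/2$.

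By (S14) and (S15), every estimator has prior-average excess risk at least $k'p_0\delta^2\zeta^2/2$. Finally,
$$k'p_0\ge\frac{\min\{H(\eta),k/(\eta n)\}}{6M^2},\qquad\delta^2\zeta^2\ge\frac{s_2^2s_k^2\zeta^4}9.$$
Hence $\mathcal R_n\ge cM^{-10}s_k^2\min\{H(\eta),k/(\eta n)\}$. Taking the supremum over $\eta$ and $k$ proves the lower bound. ∎
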